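# Fixed points of nonexpansive mappings on uniformly smooth Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a fixed point theorem of Browder–Göhde–Kirk type on the unit sphere of a uniformly smooth Banach space with duality mapping $J$. Let $X$ be a nonempty closed spherically convex set which is sequentially delta-compact or, more generally, is covered by finitely many sets $\{x \mid \arccos\langle o,Jx\rangle\le r\}$ with $o\in X$ and $r<\pi/2$. If $X\ne -X$, then every norm-nonexpansive self-mapping of $X$ has a fixed point. The condition $X\neq -X$ is necessary, and the bound $\pi/2$ is sharp in $l^p$ for every $1<p<\infty$. No weak continuity or delta-continuity of $J$ is required. The proof combines Darbo's theorem, Ramsey's theorem and a concentration inequality for compositions of resolvents. In $L^p$, when one of the above sets suffices to cover $X$, we also show that approximants of Browder type approach the fixed point set in norm.

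*Keywords:* Banach sphere, nonexpansive mapping, fixed point, spherically convex set, delta-compactness

*2020 MSC:* 47H09, 47H10, 46B20

## 1. Introduction

Let $C$ be a subset of a Banach space. A mapping $T$ from $C$ into itself is said to be nonexpansive if

$$\|Tx-Ty\|\le\|x-y\|$$

for all $x,y\in C$. Resolvents of monotone operators on Hilbert spaces are of this type, so fixed point theorems for such mappings underlie the existence theory for zero point problems. The classical result is the following:

**Theorem 1.1** (Browder [2], Göhde [8], Kirk [12], Baillon [1])**.** *Let $C$ be a nonempty bounded closed convex subset of a Banach space which is uniformly convex or uniformly smooth. Then, every nonexpansive mapping from $C$ into itself has a fixed point.*

A recent preprint [15] extends this theorem to bounded closed convex subsets of all reflexive spaces. Much less is known without convexity. Goebel and Schöneberg [7] treated certain nonconvex subsets of Hilbert spaces, and the following holds for geodesic spaces:

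**Theorem 1.2** (Espínola–Fernández-León [5])**.** *Let $(X,d)$ be a complete $\mathrm{CAT}(1)$ space having a point $o$ with $\sup_{x\in X}d(o,x)<\pi/2$. Then, every nonexpansive mapping from $(X,d)$ into itself has a fixed point.*

On the unit sphere of a Hilbert space, the angle between two points is an increasing function of their distance in norm. Thus, Theorem 1.2 is a spherical counterpart of Theorem 1.1 in that case.

Kimura and Sudo [10, 11] developed a geometry for the unit spheres of Banach spaces. It rests on spherical convexity, the angle $\rho(x,Jy)=\arccos\langle x,Jy\rangle$ and delta-convergence. Within it, Sudo [19] proved delta-convergence of a proximal point algorithm, assuming among other things that $J$ is sequentially delta-continuous. The projections and resolvents used there are controlled by inequalities for $\rho$, whose cosine is linear in each of $x$ and $Jy$.

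This leaves a basic question: does Theorem 1.1 have a counterpart on Banach spheres for mappings which are nonexpansive in the usual sense? The theorems for convex sets do not apply, since a strictly convex sphere contains no segment. Moreover, moving points along the sphere towards a common centre may increase their distances (Example 4.4), so the contraction principle does not even supply approximate fixed points. In a uniformly convex and uniformly smooth space, a sufficiently small spherically convex set is almost isometric to a convex set and can be handled by the theorem of Goebel and Kirk [6] on uniformly Lipschitzian mappings. We know of no earlier answer for larger noncompact sets outside Hilbert spaces, even in $l^p$.

We answer the question in every uniformly smooth space. Theorem 3.5 states that a nonempty closed spherically convex set $X\neq -X$ has the fixed point property for nonexpansive mappings whenever

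$$\sup_{x\in X}\min_{o\in O}\rho(o,Jx)<\frac{\pi}{2}$$

for some finite subset $O$ of $X$. Hence, although $\rho$ is not a metric, it gives the same sharp threshold as in Theorem 1.2. The condition holds for every sequentially delta-compact set. In this sense, delta-compactness plays the part on Banach spheres that weak compactness plays in Theorem 1.1.

The proof uses resolvents which are nonexpansive up to a scalar normalising factor. Darbo's theorem shows that they exist, and Ramsey's theorem makes the factors almost constant. We then compose many resolvents and apply a concentration argument due to Kalton and Randrianarivony [9]. We do not use [15], and we claim no priority for any part of the argument in the case of convex sets.

## 2. Preliminaries

Unless stated otherwise, $E$ is a uniformly smooth real Banach space with unit sphere $S_E$ and closed unit ball $B_E$. We write $\langle x,f\rangle$ for the pairing of $x\in E$ and $f\in E^*$. The duality mapping $J$ assigns to $x\in E$ the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Put

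$$\omega(s)=\sup\{\|Jx-Jy\| \mid x,y\in B_E,\ \|x-y\|\le s\}.$$

We use the following standard facts; see [14, 20].

- $E$ is reflexive, $J$ is homogeneous, and $\omega(s)\to0$ as $s\to0$.
- For $x,y\in E$, we have $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.
- Each point in the weak closure of a bounded subset of $E^*$ is the weak limit of a sequence in that subset.

For $x,y\in S_E$, we have $1-\langle x,Jy\rangle=\langle y-x,Jy\rangle\le\langle y-x,Jy-Jx\rangle$, and hence

$$1-\langle x,Jy\rangle\le\|x-y\|\min\{1,\omega(\|x-y\|)\}. \tag{2.1}$$

For $z\ne0$, put $N(z)=z/\|z\|$. Since $\|N(z)-z\|=|1-\|z\||$, every $x\in S_E$ satisfies

$$\|N(z)-x\|\le2\|z-x\|. \tag{2.2}$$

We recall the spherical notions from [10, 11, 19]. For $x\in S_E$ and $f\in S_{E^*}$, let $\rho(x,f)=\arccos\langle x,f\rangle$. A subset $X$ of $S_E$ is *spherically convex* if it contains

$$tx\overset{\mathrm s}{\oplus}(1-t)y=N(tx+(1-t)y)$$

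whenever $x,y\in X$, $y\neq-x$ and $t\in[0,1]$. It is *admissible* if $\rho(x,Jy)<\pi/2$ for all $x,y\in X$. If $X$ is nonempty, closed and spherically convex, then

$$K_X=\{\lambda x\mid\lambda\ge0,\ x\in X\}$$

is a closed convex cone with $K_X\cap S_E=X$.

An *asymptotic centre* of a sequence $\{x_n\}$ in $S_E$ is a minimiser of $\limsup_n\rho(\cdot,Jx_n)$ on $S_E$. The sequence *delta-converges* to $x$ if each of its subsequences has $x$ as its only asymptotic centre. We call $X$ *sequentially delta-compact* if every sequence in $X$ has a subsequence which delta-converges to a point of $X$.

For a bounded set $\Omega\subset E$, let $\chi(\Omega)$ be its Kuratowski measure of noncompactness. This is the infimum of all $d>0$ such that finitely many sets of diameter at most $d$ cover $\Omega$. It is monotone and has the following properties:

- $\chi(\operatorname{co}(\Omega\cup\{x\}))=\chi(\Omega)$ for $x\in E$;
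- $\chi(q\Omega+C)\le q\chi(\Omega)$ if $q\ge0$ and $C$ is compact;
- $\chi(T\Omega)\le\chi(\Omega)$ if $T$ is nonexpansive on $\Omega$.

**Theorem 2.1** (Darbo [4])**.** *Let $C$ be a nonempty bounded closed convex subset of a Banach space and $G\colon C\to C$ a continuous mapping. If there is $q<1$ such that $\chi(G\Omega)\le q\chi(\Omega)$ for all $\Omega\subset C$, then $G$ has a fixed point.*

For an infinite set $M\subset\mathbb N=\{1,2,\dots\}$, let $[M]^j$ denote the set of strictly increasing $j$-tuples in $M$.

**Theorem 2.2** (Ramsey [16])**.** *Every mapping from $[M]^j$ into a finite set is constant on $[M']^j$ for some infinite subset $M'$ of $M$.*

We now introduce the hypothesis of our main theorem. We say that $X\subset S_E$ is *finitely spherically bounded* if there is a nonempty finite set $O\subset X$ with $\sup_{x\in X}\min_{o\in O}\rho(o,Jx)<\pi/2$. Equivalently, for some $\alpha\in\,]0,1/2]$,

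$$\max_{o\in O}\langle o,Jx\rangle\ge\alpha\quad\text{for all }x\in X. \tag{2.3}$$

Recall that $E$ has *Opial's property* if $\liminf_n\|x_n-z\|<\liminf_n\|x_n-w\|$ whenever $\{x_n\}$ converges weakly to $z$ and $w\ne z$. The spaces $l^p$ with $1<p<\infty$ have this property.

**Theorem 2.3.** *Let $X$ be a nonempty closed spherically convex subset of $S_E$. Then, $X$ is finitely spherically bounded in each of the following cases:*

(i) *$X$ is sequentially delta-compact;*

(ii) *$E$ has Opial's property and $X$ contains no weakly null sequence;*

(iii) *$E=L^p$ with $1<p<\infty$, and $X$ consists of nonnegative functions and contains no weakly null sequence;*

(iv) *$X$ is admissible and has an interior point relative to $S_E$.*

*Proof.* In the cases (i)–(iii), we prove the following assertion: if $\{x_n\}\subset X$ and $\{Jx_n\}$ converges weakly to $g$, then $\langle y,g\rangle>0$ for some $y\in X$.

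This is sufficient. Indeed, the weakly open sets $\{g\mid\langle y,g\rangle>0\}$ with $y\in X$ then cover the weak closure $W$ of $JX$, which is weakly compact. A finite subcover gives a finite set $O\subset X$ such that $g\mapsto\max_{o\in O}\langle o,g\rangle$ is positive on $W$. This function is weakly continuous, so its minimum on $W$ is positive.

In the case (i), a subsequence of $\{x_n\}$ delta-converges to some $y\in X$. Since $\rho(v,Jx_n)\to\arccos\langle v,g\rangle$ for every $v\in S_E$, the point $y$ is the unique maximiser of $\langle\cdot,g\rangle$ on $S_E$. Thus, $\langle y,g\rangle>\langle-y,g\rangle$, as required.

In the cases (ii) and (iii), we may assume that $\{x_n\}$ converges weakly to $z\in K_X\setminus\{0\}$. Since $N(z)\in X$, it suffices to prove $\langle z,g\rangle>0$. In the case (ii),

$$1-\langle z,g\rangle=\lim_{n\to\infty}\langle x_n-z,Jx_n\rangle\le\liminf_{n\to\infty}\|x_n-z\|<\liminf_{n\to\infty}\|x_n\|=1.$$

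In the case (iii), we have $Jx_n=x_n^{p-1}\ge0$ and $z\ge0$. Choose $\delta>0$ such that $A=\{z\ge\delta\}$ has positive measure; this measure is finite. If $\langle z,g\rangle=0$, then $\int_Ax_n^{p-1}\to0$, so $x_n\to0$ in measure on $A$. Since $\{x_n\}$ is bounded in $L^p$, we obtain $\int_Az=\lim_n\int_Ax_n=0$, a contradiction.

In the case (iv), let $o$ be an interior point. By (2.2), there is $\alpha\in\,]0,1/2]$ such that $N(o-\alpha x)\in X$ for all $x\in X$. Admissibility gives $\langle o-\alpha x,Jx\rangle>0$, and so (2.3) holds with $O=\{o\}$. □

## 3. Fixed point theorem

Throughout this section, $X$ is a nonempty closed spherically convex subset of $S_E$ and $T\colon X\to X$ is nonexpansive. We put $D=K_X\cap B_E$, which is a bounded closed convex set containing $X$.

The first lemma will provide approximate fixed points. Its proof compresses a homotopy into a thin shell, a device familiar from the construction of retractions with small measure of noncompactness; compare [21].

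**Lemma 3.1.** *Suppose that $X\ne-X$. Let $h\colon X\to K_X$ be a continuous mapping whose range is a bounded subset of a finite-dimensional subspace, and assume that*

$$\beta=\inf_{x\in X}\langle h(x),Jx\rangle>0.$$

*Then, there exists $x\in X$ such that $x=N(Tx+h(Tx))$.*

*Proof.* Take $e\in X$ with $-e\notin X$, and a finite-dimensional subspace $F$ containing $e$ and $h(X)$. Choose $r_0\in\,]0,1[$ such that

$$q=\frac1{r_0(1+\beta)}<1.$$

For $z=rx\in D$ with $x\in X$ and $r\in[0,1]$, define

$$w(z)=\begin{cases}\dfrac{r-r_0}{1-r_0}\,x+h(x)&(r\ge r_0),\\[2mm]\Big(1-\dfrac r{r_0}\Big)e+\dfrac r{r_0}\,h(x)&(r\le r_0).\end{cases}$$

This is a continuous mapping from $D$ into $K_X$; continuity at $0$ follows from the boundedness of $h$. If $r<r_0$, then $w(z)\ne0$ because $-e\notin K_X$. If $r\ge r_0$ and $s=(r-r_0)/(1-r_0)$, then

$$\|w(z)\|\ge\langle w(z),Jx\rangle\ge s+\beta.$$

Hence, $H=N\circ w$ is a continuous mapping from $D$ into $X$.

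We can write $Hz=\lambda z+v$ with $v\in F$, where $\lambda=0$ for $r<r_0$ and

$$\lambda=\frac{s}{r\|w(z)\|}\le\frac{s}{r_0(s+\beta)}\le q$$

for $r\ge r_0$. In both cases, $\|v\|\le2$. Therefore, for $\Omega\subset D$,

$$H\Omega\subset q\operatorname{co}(\Omega\cup\{0\})+2(B_E\cap F),$$

and so $\chi(TH\Omega)\le q\chi(\Omega)$. By Theorem 2.1, there is $z\in D$ with $z=THz$. This point lies in $X$. Thus, $x=Hz=N(z+h(z))$ satisfies $Tx=z$ and has the required property. □

The next lemma constructs a resolvent near an approximate fixed point. The essential point is that the normalising factor $\mu$ differs from $1$ by much less than the size $d$ of the perturbation.

**Lemma 3.2.** *For every $\varepsilon\in\,]0,1]$, there exists $\sigma\in\,]0,1/16]$ with the following property. If $x,u\in X$, $t\in\,]0,1[$ and*

$$d=\|x-u\|+\frac{\|u-Tu\|}t\le\sigma,$$

*then there exist $y\in X$ and $\mu\in[1,1+\varepsilon d]$ such that*

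$$y=t\mu x+(1-t)Ty\quad\text{and}\quad\|y-u\|\le2d.$$

*Proof.* Choose $\sigma\le1/16$ with $\omega(10\sigma)\le\varepsilon/20$. If $d=0$, take $y=x$ and $\mu=1$. Suppose that $d>0$, and put

$$C=\{z\in D\mid\|z-x\|\le4d\}.$$

We first lift $C$ to the sphere in the direction $x$. For $z\in C$, the intermediate value theorem gives $\tau\ge0$ with $\|z+\tau x\|=1$. Any such $\tau$ satisfies $1\ge1+\tau-\|z-x\|$, so $\tau\le4d$. Thus, $v=z+\tau x\in X$ satisfies $\|v-x\|\le8d\le1/2$, and $\langle x,Jv\rangle\ge1/2$ by (2.1). If $v'=z'+\tau'x$ is obtained from $z'\in C$ in the same way, then

$$0\ge\langle v'-v,Jv\rangle=\langle z'-z,Jv\rangle+(\tau'-\tau)\langle x,Jv\rangle.$$

By symmetry, $|\tau-\tau'|\le2\|z-z'\|$. Hence, $\tau=\tau(z)$ is unique and continuous in $z$. The mapping $Pz=z+\tau(z)x$ sends $C$ into $X$, and it does not increase $\chi$ because $P\Omega\subset\Omega+[0,1]x$.

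Define $Q\colon D\to C$ by $Qx=x$ and

$$Qv=x+\min\Big\{1,\frac{4d}{\|v-x\|}\Big\}(v-x)\qquad(v\ne x).$$

It is continuous and satisfies $Q\Omega\subset\operatorname{co}(\Omega\cup\{x\})$. Theorem 2.1, with $q=1-t$, gives $z\in C$ such that

$$z=Q(tx+(1-t)TPz).$$

Put $y=Pz$. Then, $z=t'x+(1-t')Ty$ for some $t'\in[t,1[$, where $t'=t$ unless $\|z-x\|=4d$. With $\mu=1+\tau(z)/t'$, we have

$$y=t'\mu x+(1-t')Ty. \tag{3.1}$$

Applying $JTy$ to (3.1), we obtain $\mu\langle x,JTy\rangle\le1$. Moreover,

$$\|Ty-x\|\le\|Ty-Tu\|+\|Tu-u\|+\|u-x\|\le\|y-u\|+d. \tag{3.2}$$

Since $\|y-u\|\le\|y-x\|+d\le9d$, it follows from (2.1) that

$$\langle x,JTy\rangle\ge1-10d\,\omega(10d)\ge1-\frac{\varepsilon d}2.$$

Therefore, $1\le\mu\le1+\varepsilon d$. By (3.1) again,

$$\|y-u\|\le t'\|\mu x-u\|+(1-t')\|y-u\|+\|Tu-u\|,$$

and hence

$$\|y-u\|\le\|x-u\|+\varepsilon d+\frac{\|Tu-u\|}t\le2d.$$

Now, (3.2) gives $\|z-x\|\le\|Ty-x\|\le3d<4d$. Consequently, $t'=t$. □

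The following lemma is a version of the concentration inequality of Kalton and Randrianarivony [9]. We include the proof in the form we need. Put

$$\gamma_k=\sqrt{\frac2k+2\,\omega\Big(\frac1k\Big)},$$

so that $\gamma_k\to0$.

**Lemma 3.3.** *Let $M\subset\mathbb N$ be infinite, $A,B>0$, and $y\colon[M]^{k+1}\to E$ a bounded mapping. Suppose that $\|y(\mathbf n)-y(\mathbf n')\|$ is at most $A/k$ whenever $\mathbf n$ and $\mathbf n'$ differ only in one of the first $k$ entries, and at most $B$ whenever they differ only in the last entry. Then, there exists $z\in E$ such that*

$$\|y(\mathbf n)-z\|\le\gamma_kA+B$$

*for tuples $\mathbf n\in[M]^{k+1}$ with arbitrarily large first entry.*

*Proof.* Fix a free ultrafilter $\mathcal U$ on $M$. Put $z_{k+1}=y$, and define successively, for $j=k+1,\dots,1$,

$$z_{j-1}(n_1,\dots,n_{j-1})=\operatorname*{w-lim}_{n,\,\mathcal U}z_j(n_1,\dots,n_{j-1},n).$$

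These weak limits exist by reflexivity. Let $z=z_0\in E$. By the weak lower semicontinuity of the norm, each $z_j$ satisfies the same bounds as $y$ in each of its variables. Hence,

$$d_j=z_j(n_1,\dots,n_j)-z_{j-1}(n_1,\dots,n_{j-1})$$

satisfies $\|d_j\|\le A/k$ for $j\le k$ and $\|d_{k+1}\|\le B$. Furthermore, $d_j$ tends weakly to $0$ as $n_j$ runs along $\mathcal U$.

Put $s_0=0$ and $s_j=d_1+\dots+d_j$. Starting from any $n_1\in M$, we can choose $n_2<\dots<n_k$ successively so that

$$\langle d_j,Js_{j-1}\rangle\le\frac{A^2}{k^2}\qquad(1\le j\le k).$$

For $j\le k$, we have $\|s_j\|\le A$, and so $\|Js_j-Js_{j-1}\|\le A\,\omega(1/k)$. Thus,

$$\|s_j\|^2\le\|s_{j-1}\|^2+2\langle d_j,Js_j\rangle\le\|s_{j-1}\|^2+\frac{2A^2}{k^2}+\frac{2A^2}k\,\omega\Big(\frac1k\Big).$$

Summing over $j$, we get $\|s_k\|\le\gamma_kA$. For any $n_{k+1}>n_k$ in $M$, the identity $y(\mathbf n)-z=s_k+d_{k+1}$ completes the proof. □

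We call $\{u_n\}\subset X$ an *approximate fixed point sequence* if $\|u_n-Tu_n\|\to0$. When such sequences exist, we define

$$R(a)=\inf\Big\{\limsup_{n\to\infty}\|u_n-a\|\ \Big|\ \{u_n\}\text{ is an approximate fixed point sequence}\Big\}$$

for $a\in X$. Then, $R(a)\le2$, and the nonexpansiveness of $T$ gives

$$\|a-Ta\|\le2R(a). \tag{3.3}$$

The main step is to halve $R$ while moving the point by a controlled amount.

**Lemma 3.4.** *Suppose that (2.3) holds and that $T$ has an approximate fixed point sequence. Put $L=(4/\alpha)\log32$ and $\Lambda=2e^{16L}$. Then, for every $a\in X$, there exists $b\in X$ such that*

$$R(b)\le\frac{R(a)}2\quad\text{and}\quad\|b-a\|\le2\Lambda R(a).$$

*Proof.* We may assume that $R(a)>0$. Put $r=2R(a)\le4$. Let $\sigma$ be given by Lemma 3.2 for $\varepsilon=\alpha/16$. Choose $k$ so large that $\eta=L/k$ satisfies

$$8\eta\le\sigma\quad\text{and}\quad33L\Lambda\gamma_k+\eta\le\frac1{16}. \tag{3.4}$$

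Put $t_n=(\eta r/3)^n$ and $\theta=1-\alpha\eta/4$. Then, $t_n\in\,]0,1[$, $t_n\to0$ and $\theta^k\le e^{-\alpha L/4}=1/32$.

For $u\in X$, put $o(u)=a$ if $\|u-a\|\le1/2$. Otherwise, choose $o(u)\in O$ with $\langle o(u),Ju\rangle\ge\alpha$. The mapping $o(\cdot)$ takes finitely many values. By (2.1), every $u\in X$ satisfies

$$\langle o(u),Ju\rangle\ge\alpha\quad\text{and}\quad\|o(u)-u\|\le\min\{2,4\|u-a\|\}. \tag{3.5}$$

*Step 1: composing resolvents.* We define $y(\mathbf n)\in X$ for $\mathbf n\in[\mathbb N]^j$ and $1\le j\le k+1$ by induction on $j$, in such a way that

$$\|y(\mathbf n)-Ty(\mathbf n)\|\le3t_{n_1}. \tag{3.6}$$

For $j=1$, choose $y(n)$ satisfying (3.6) and $\|y(n)-a\|\le r$. This is possible since $r>R(a)$.

Let $j\ge2$ and $\mathbf n=(n_1,\dots,n_j)$. Put

$$u=y(n_2,\dots,n_j),\qquad x=N(u+\eta\,o(u))\in X,\qquad t=t_{n_1}.$$

Applying (2.2) to the point $(u+\eta\,o(u))/(1+\eta)$, we get $\|x-u\|\le2\eta\|o(u)-u\|$. By (3.6) for $u$, we also have $\|u-Tu\|/t\le3t_{n_2}/t_{n_1}\le\eta r$. Hence, by (3.5), the number $d$ in Lemma 3.2 satisfies

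$$d\le8\eta\le\sigma\quad\text{and}\quad d\le8\eta(\|u-a\|+r).$$

Let $y(\mathbf n)$ and $\mu$ be given by that lemma. Since $\mu\le1+\alpha\eta/2$ and $\|u+\eta\,o(u)\|\ge1+\alpha\eta$, we have

$$y(\mathbf n)=t_{n_1}c(\mathbf n)\big(u+\eta\,o(u)\big)+(1-t_{n_1})Ty(\mathbf n), \tag{3.7}$$

where

$$0<c(\mathbf n)=\frac{\mu}{\|u+\eta\,o(u)\|}\le\frac{1+\alpha\eta/2}{1+\alpha\eta}\le\theta.$$

The estimate (3.6) holds because $y(\mathbf n)-Ty(\mathbf n)=t(\mu x-Ty(\mathbf n))$ and $\mu\le2$. This completes the definition.

Lemma 3.2 also gives $\|y(\mathbf n)-u\|\le16\eta(\|u-a\|+r)$. By induction on $j$, it follows that

$$\|y(\mathbf n)-a\|+r\le2r(1+16\eta)^{j-1}\le\Lambda r. \tag{3.8}$$

In particular, for $2\le j\le k+1$,

$$\|y(n_1,\dots,n_j)-y(n_2,\dots,n_j)\|\le16\eta\Lambda r. \tag{3.9}$$

*Step 2: stabilising the scalars.* Put $\delta=\eta r/(2k)$. For $2\le j\le k+1$, the mapping

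$$[\mathbb N]^j\ni\mathbf n\longmapsto\Big(o\big(y(n_2,\dots,n_j)\big),\ \lfloor c(\mathbf n)/\delta\rfloor\Big)$$

takes finitely many values. Applying Theorem 2.2 once for each $j$, we find an infinite set $M$ such that each of these mappings is constant on the corresponding $[M]^j$.

Let $(n,\mathbf m)$ and $(n,\mathbf m')$ be elements of $[M]^j$ with the same first entry. Write $u=y(\mathbf m)$, $u'=y(\mathbf m')$, $c=c(n,\mathbf m)$ and $c'=c(n,\mathbf m')$. Then, $o(u)=o(u')$ and $|c-c'|\le\delta$. Subtracting the two equations (3.7) and using the nonexpansiveness of $T$, we obtain

$$\begin{aligned}\|y(n,\mathbf m)-y(n,\mathbf m')\|&\le\|c(u+\eta\,o(u))-c'(u'+\eta\,o(u))\|\\&\le\theta\|y(\mathbf m)-y(\mathbf m')\|+2\delta.\end{aligned} \tag{3.10}$$

*Step 3: concentration.* Let $\mathbf n,\mathbf n'\in[M]^{k+1}$ differ only in the $i$-th entry. Suppose first that $i\le k$. By (3.9), both $y(n_i,n_{i+1},\dots,n_{k+1})$ and $y(n_i',n_{i+1},\dots,n_{k+1})$ lie within $16\eta\Lambda r$ of $y(n_{i+1},\dots,n_{k+1})$. Applying (3.10) $i-1$ times, we get

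$$\|y(\mathbf n)-y(\mathbf n')\|\le32\eta\Lambda r+2k\delta\le\frac{33L\Lambda r}k.$$

Suppose next that $i=k+1$. Then, $\|y(n_{k+1})-y(n'_{k+1})\|\le2r$, and $k$ applications of (3.10) give

$$\|y(\mathbf n)-y(\mathbf n')\|\le2r\theta^k+2k\delta\le\Big(\frac1{16}+\eta\Big)r.$$

By Lemma 3.3 and (3.4), there are $z\in E$ and tuples $\mathbf n^{(l)}\in[M]^{k+1}$, whose first entries tend to infinity, such that

$$\|y(\mathbf n^{(l)})-z\|\le\Big(33L\Lambda\gamma_k+\frac1{16}+\eta\Big)r\le\frac r8$$

for all $l\in\mathbb N$. By (3.6), the points $y(\mathbf n^{(l)})$ form an approximate fixed point sequence. Put $b=y(\mathbf n^{(1)})$. Then, $R(b)\le r/4=R(a)/2$, and (3.8) gives $\|b-a\|\le\Lambda r=2\Lambda R(a)$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $S_E$ be the unit sphere of a uniformly smooth Banach space $E$. Let $X$ be a nonempty closed spherically convex subset of $S_E$ which is finitely spherically bounded. Then, the following are equivalent:*

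(i) *$X\ne-X$;*

(ii) *every nonexpansive mapping $T$ from $X$ into itself has a fixed point.*

*In this case, the fixed point set $\operatorname{Fix}T$ satisfies*

$$\operatorname{dist}(a,\operatorname{Fix}T)\le4\Lambda\limsup_{n\to\infty}\|u_n-a\|$$

*for every $a\in X$ and every approximate fixed point sequence $\{u_n\}$, where $\Lambda$ depends only on the number $\alpha$ in (2.3).*

*Proof.* If $X=-X$, then $x\mapsto-x$ is a nonexpansive self-mapping of $X$ without a fixed point. Thus, (ii) implies (i).

Suppose that (i) holds, and let $T\colon X\to X$ be nonexpansive. For $\varepsilon>0$, define

$$h(x)=\varepsilon\sum_{o\in O}\max\{\langle o,Jx\rangle,0\}\,o.$$

Then, $h$ is continuous with values in $K_X\cap\operatorname{span}O$. Moreover, $\|h(x)\|\le\varepsilon|O|$, and $\langle h(x),Jx\rangle\ge\varepsilon\alpha^2$ by (2.3). Lemma 3.1 and (2.2) give $x\in X$ with $\|x-Tx\|\le2\varepsilon|O|$. Since $\varepsilon$ is arbitrary, $T$ has an approximate fixed point sequence.

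Let $a_0=a\in X$. By Lemma 3.4, there is a sequence $\{a_n\}$ in $X$ such that

$$R(a_n)\le2^{-n}R(a)\quad\text{and}\quad\|a_{n+1}-a_n\|\le2^{1-n}\Lambda R(a)$$

for $n\ge0$. It converges to some $a_\infty\in X$ with $\|a_\infty-a\|\le4\Lambda R(a)$. By (3.3), we have $\|a_n-Ta_n\|\to0$, and therefore $Ta_\infty=a_\infty$. This proves both (ii) and the estimate. □

**Remark 3.6.** Apart from Lemma 3.3, the proof uses $J$ only at points of $X$. Lemma 3.3 holds in every space having an equivalent uniformly smooth norm, with $\gamma_k$ computed for that norm and multiplied by a constant. Hence, Theorem 3.5 remains true in a superreflexive space, provided that the duality mapping has a uniformly continuous selection on $X$ satisfying (2.3).

For example, let $C$ be a nonempty closed convex subset of the unit ball of a superreflexive space $E_0$. Then, $X=C\times\{1\}$ is spherically convex in the unit sphere of $E_0\oplus_\infty\mathbb R$, and the constant selection $(0,1)$ can be used. Thus, the extended statement contains the fixed point property of superreflexive spaces. This special case is not new, being included in [15].

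## 4. Consequences and examples

Combining Theorems 2.3 and 3.5, we obtain the following:

**Corollary 4.1.** *Let $X$ be a nonempty closed spherically convex subset of the unit sphere of a uniformly smooth Banach space $E$. Then, every nonexpansive mapping from $X$ into itself has a fixed point in each of the following cases:*

(i) *$X$ is sequentially delta-compact and $X\ne-X$;*

(ii) *$\sup_{x\in X}\rho(o,Jx)<\pi/2$ for some $o\in X$;*

(iii) *$\sup_{x\in X}\|x-o\|<1$ for some $o\in X$;*

(iv) *$X$ is admissible and has an interior point relative to $S_E$;*

(v) *$E$ has Opial's property, $X$ contains no weakly null sequence and $X\ne-X$;*

(vi) *$E=L^p$ with $1<p<\infty$, and $X$ consists of nonnegative functions and contains no weakly null sequence.*

*Proof.* By (2.1), (iii) implies (ii). In the case (ii), the condition (2.3) holds with $O=\{o\}$, and $-o\notin X$. In the other cases, $X$ is finitely spherically bounded by Theorem 2.3. Finally, $X$ contains no antipodal pair in the cases (iv) and (vi). Hence, Theorem 3.5 applies in every case. □

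In particular, for $1<p<\infty$, every cap $\{x\in S_{l^p}\mid\langle x,f\rangle\ge c\}$ with $\|f\|=1$ and $0<c\le1$ has the fixed point property for nonexpansive mappings.

In $L^p$, fixed points can also be approximated, in the spirit of the theorems of Browder [3] and Reich [17] for convex sets. We use the stability theorem of Krivine and Maurey [13]: if $\{v_n\}$ and $\{w_m\}$ are bounded sequences in $L^p$ with $1\le p<\infty$ and $\mathcal U$ is a free ultrafilter on $\mathbb N$, then

$$\lim_{n,\,\mathcal U}\lim_{m,\,\mathcal U}\|v_n-w_m\|=\lim_{m,\,\mathcal U}\lim_{n,\,\mathcal U}\|v_n-w_m\|.$$

**Theorem 4.2.** *Let $E=L^p$ with $1<p<\infty$, and let $X$ be a closed spherically convex subset of $S_E$ having a point $o$ with $\sup_{x\in X}\rho(o,Jx)<\pi/2$. Let $T\colon X\to X$ be nonexpansive, and let $\{t_n\}\subset\,]0,1[$ converge to $0$. Then, for each $n$, there exists $x_n\in X$ such that*

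$$x_n=t_no\overset{\mathrm s}{\oplus}(1-t_n)Tx_n.$$

*Every such sequence $\{x_n\}$ is relatively compact in norm, and all its cluster points are fixed points of $T$. In particular, $\operatorname{dist}(x_n,\operatorname{Fix}T)\to0$.*

*Proof.* Put $\varepsilon_n=t_n/(1-t_n)$ and $\alpha=\inf_{x\in X}\langle o,Jx\rangle>0$. Lemma 3.1, with the constant mapping $h=\varepsilon_no$, gives the existence of $x_n$.

We can write $\|Tx_n+\varepsilon_no\|=1+\varepsilon_nc_n$ with $c_n\in[\alpha,1]$. Then,

$$x_n-Tx_n=\varepsilon_nv_n,\quad\text{where }v_n=o-c_nx_n.$$

Hence, every cluster point of $\{x_n\}$ is a fixed point. Since the hypotheses pass to subsequences, it remains to find one convergent subsequence.

All limits below are taken along a fixed free ultrafilter. The nonexpansiveness of $T$ gives

$$\langle\varepsilon_nv_n-\varepsilon_mv_m,J(x_n-x_m)\rangle\ge0,$$

and therefore

$$\lim_n\lim_m\langle v_n,J(x_n-x_m)\rangle\ge0. \tag{4.1}$$

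By uniform smoothness,

$$\langle v_n,J(x_n-x_m)\rangle=\lim_{s\to0^+}\frac{\|(x_n+sv_n)-x_m\|^2-\|x_n-x_m\|^2}{2s}$$

uniformly in $n$ and $m$. The stability theorem thus allows us to interchange the limits in (4.1). After renaming the indices, this gives

$$\lim_n\lim_m\langle v_m,J(x_m-x_n)\rangle\ge0.$$

Adding this to (4.1) and writing $c=\lim_nc_n\ge\alpha$, we obtain

$$0\le\lim_n\lim_m\langle v_n-v_m,J(x_n-x_m)\rangle=-c\lim_n\lim_m\|x_n-x_m\|^2.$$

Hence, $\{x_n\}$ is Cauchy along the ultrafilter, and it has a convergent subsequence. □

The next example shows that the boundedness hypothesis of Theorem 3.5 cannot be dropped, and that the bound $\pi/2$ is sharp.

**Example 4.3.** For $1<p<\infty$, let

$$X=\{(x_k)\in S_{l^p}\mid x_1\ge0\text{ and }x_{k+1}\ge x_k/2\text{ for all }k\in\mathbb N\}.$$

This set is nonempty, closed and spherically convex. The coordinates of each of its elements are nonnegative and eventually positive. Hence, $\rho(x,Jy)<\pi/2$ for all $x,y\in X$; that is, $X$ is admissible. The set $JX$ is spherically convex as well, since it is described by the same inequalities with $2^{p-1}$ in place of $2$.

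Nevertheless, the shift $(x_1,x_2,\dots)\mapsto(0,x_1,x_2,\dots)$ is an isometry from $X$ into itself without a fixed point. Thus, "$<\pi/2$" cannot be replaced by "$\le\pi/2$" in Corollary 4.1 (ii).

The last example explains why the contraction principle cannot replace Darbo's theorem in Lemma 3.1.

**Example 4.4.** Let $E$ be $\mathbb R^2$ with the $l^{3/2}$-norm, and let $X$ be the set of nonnegative unit vectors. Then, $X$ satisfies Corollary 4.1 (ii) with $o=N((1,1))$. For $\eta>0$, the mapping $x\mapsto N(x+(\eta,\eta))$ moves each point of $X$ along the sphere towards $o$.

Put $w=(1+\eta,\eta)$. The derivative of this mapping at $(1,0)$ sends the unit tangent vector $e_2=(0,1)$ to

$$v=\frac{e_2-\langle e_2,JN(w)\rangle N(w)}{\|w\|}=\big(-\eta^{1/2}(1+O(\eta)),\ 1+O(\eta)\big).$$

Hence, $\|v\|^{3/2}=1+\eta^{3/4}+O(\eta)>1$ for small $\eta$, and the mapping is not nonexpansive.

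## 5. Conclusion

On the unit sphere of a uniformly smooth Banach space, a nonempty closed spherically convex set which is finitely spherically bounded has the fixed point property for nonexpansive mappings exactly when it differs from its antipodal image. This applies to sequentially delta-compact sets and to sets of $\rho$-radius less than $\pi/2$, and the latter bound is sharp. The notions introduced for proximal methods on Banach spheres therefore also control mappings which are defined by the norm alone.

Two questions are not settled here. We do not know whether uniform smoothness can be replaced by uniform convexity. We also do not know whether, in a uniformly smooth space without Opial's property, the hypothesis of Theorem 3.5 can be replaced by the condition that the closed convex hull of $X$ does not contain the origin.
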